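# FORCE-SIZE THRESHOLDS FOR NETWORK INTERDICTION GAMES WITH DEPENDENT DETECTIONS

Claude

*Autonomous unpublished manuscript*

Several interdictors inspect arcs of a directed network while an evader of random size crosses it. The chance of detection is the largest detection probability among the inspected arcs on his path. Washburn and Wood solved this game with one minimum cut, provided that the cut calls for at most one interdictor per arc. We determine how many extra interdictors an efficient method needs when that proviso fails. If a target interdiction probability exceeds exactly $K-1$ distinct arc detection probabilities, then $K$ minimum cuts reach it with at most $K$ times the smallest sufficient force. For each fixed $K\ge2$, no smaller constant factor is possible in polynomial time unless P = NP. If the probabilities are arbitrary and the target may be missed by a fixed fraction $\epsilon$, the best factor has order $\sqrt{\ln(1/\epsilon)}$ as $\epsilon\to0$, again unless P = NP. Under the same assumption, the value of the game has no polynomial-time approximation scheme, even when the proviso fails by an arbitrarily small fixed margin.

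*Subject classifications:* Games: two-person zero-sum. Networks/graphs: interdiction. Analysis of algorithms: hardness of approximation.

---

This paper concerns the following planning problem. A coordinator places interdictors on the arcs of a network, at random, in order to detect an evader who travels from node $s$ to node $t$. The sensor used on arc $k$ detects every evader above a certain size. The size is random and unknown to both sides, and it is large enough for arc $k$ with probability $p_k$. Passing several inspected arcs is therefore exactly as dangerous as passing the best of them. The coordinator wants to guarantee a prescribed probability of detection with as few interdictors as possible.

Washburn and Wood (1995) introduced this game under the name $Q_{m,MAX}$, where $m$ is the number of interdictors. Building on Wollmer (1964), they find a minimum cut for the capacities $1/p_k$ and spread the interdictors over it in proportion to those capacities. Their Theorem 3 shows that this is optimal if no arc receives more than one interdictor on average. They leave open whether the remaining cases can be solved efficiently.

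Later work has dealt mainly with other payoffs. For perfect checkpoints and destinations of unequal value, Tsai et al. (2010) sample inspections from the solution of a linear program, and Jain et al. (2011) show that best responses are NP-hard. Černý et al. (2024) and Lin et al. (2026) prove that exact equilibria are NP-hard to compute in related games. Dahan, Amin and Jaillet (2022) and Matuschke (2023) give conditions under which arc-inspection probabilities can be implemented so that every path is met with a required probability. We know of no earlier approximation guarantee or hardness of approximation for $Q_{m,MAX}$.

We measure an efficient method by the factor by which it enlarges the force. Say that a target has *rank* $K$ if exactly $K-1$ distinct values $p_k$ lie below it. Targets of rank one are handled by Washburn and Wood's cut. Our results for the other cases appear in Table I. We also prove that, unless P = NP, the value of the game has no approximation scheme once their limit of one interdictor per arc is raised to $1+\eta$, for any fixed $\eta>0$.

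**Table I.** Factors on the number of interdictors in $Q_{m,MAX}$

| Requirement | Achieved in polynomial time | Impossible in polynomial time |
|---|---|---|
| Reach a target of fixed rank $K\ge2$ | $K$ | any constant below $K$, unless P = NP |
| Reach $1-\epsilon$ times any target, for small fixed $\epsilon$ | $(2+o(1))\sqrt{\ln(1/\epsilon)}$ | $(\frac12-o(1))\sqrt{\ln(1/\epsilon)}$, unless P = NP |
| Reach any target in a network with $n$ arcs | its rank | $2^{\log^{1-\eta}n}$ for fixed $\eta>0$, unless NP ⊆ ZPP |

The closest earlier lower bounds concern directed multicut, where several source-sink pairs must be separated at once. Chuzhoy and Khanna (2009) prove a bound that we use for the last row of the table. Lee (2017) shows, under the Unique Games Conjecture, that the factor $K$ is optimal for $K$ pairs. Our game has only one pair, and the main new device is a choice of detection probabilities that makes one pair behave like $K$. The first two rows also need a quantitative estimate against mixed strategies. We derive it from label cover, using a variant of the multiple-prover system of Feige (1998).

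Section 1 fixes notation. Section 2 constructs the strategies, and Section 3 proves the main lower bounds. Section 4 gives three extensions, and Section 5 lists what remains open.

## 1. DEFINITIONS AND NOTATION

Let $G=(N,A)$ be a directed network with distinct nodes $s$ and $t$. Cycles and parallel arcs are allowed, and both occur in our lower bounds. Each arc $k$ has a rational detection probability $p_k\in(0,1]$. The set $L$ of simple $s$-$t$ paths is assumed nonempty, and $A(l)$ is the arc set of path $l$. We write $y^+=\max\{y,0\}$.

In the game $Q_{m,MAX}$, the coordinator **P1** selects $Z\subseteq A$ with $|Z|\le m$, and the evader **P2** selects $l\in L$. The payoff to **P1** is

$$MAX(Z,l)=\max\{p_k: k\in Z\cap A(l)\},$$

which is 0 if the set is empty. A second interdictor on an arc adds nothing, so it does not matter whether one is allowed. Let $v(m)$ be the value of the game, with a fractional $m$ rounded down. A mixed strategy for **P1** *guarantees* $w$ if its expected payoff is at least $w$ on every path. To *construct* a strategy is to give a polynomial-time procedure for sampling it.

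A *target* is a rational number $w$ with $0<w\le v(|A|)$. The least integer $m$ with $v(m)\ge w$ is denoted $m^*(w)$. The *rank* of $w$ is the number of elements of the set

$$\Theta(w)=\{0\}\cup\{p_k: p_k<w\}.$$

Our lower bounds are stated for the following problem, in which $\alpha\ge1$ and $0\le\epsilon<1$ are constants.

### Problem GAP($\alpha,\epsilon$)

Given a network, an integer $1\le m\le|A|$ and a target $w$, answer "yes" if $v(m)\ge w$ and "no" if $v(\alpha m)<(1-\epsilon)w$. Either answer is acceptable otherwise.

An algorithm that approximates $m^*(w)$ within a factor $\alpha$ solves **GAP**($\alpha,\epsilon$) for every $\epsilon$.

Finally, let $f^*$ be the minimum capacity of an $s$-$t$ cut when arc $k$ has capacity $1/p_k$. Washburn and Wood assign $m/(f^*p_k)$ interdictors, on average, to each forward arc $k$ of a minimum cut. Their Theorem 3 gives $v(m)=m/f^*$ whenever all these numbers are at most 1.

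## 2. STRATEGIES BUILT FROM SEVERAL CUTS

Two natural ways to use $\alpha m$ interdictors are to keep them on one cut and to dispatch them independently. Neither is efficient.

For the first, let an arc of probability $\theta=\alpha m/n<1$ be followed by $n$ parallel arcs of probability 1. Interdictors confined to one cut guarantee at most $\theta$, whereas $v(m)\ge\theta+(1-\theta)(m-1)/n$. Letting $m$ and $n/m$ grow, we see that guaranteeing $(1-\epsilon)v(m)$ in this way requires $\alpha\ge1/\epsilon-1$.

For the second, take $m$ parallel arcs of probability 1, so that $v(m)=1$. After $\alpha m$ independent draws from a common distribution, some arc is uninspected with probability at least $(1-1/m)^{\alpha m}$. As $m$ grows, this requires $\alpha\ge\ln(1/\epsilon)$.

We will combine the two methods. The starting point is a classical inequality for maxima (Lai and Robbins 1976): for every $\theta\ge0$,

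$$MAX(Z,l)\le\theta+\sum_{k\in Z\cap A(l)}(p_k-\theta)^+. \tag{1}$$

It suggests the following linear program.

### Problem LP($m$)

$$\begin{aligned}
\bar v(m)=\max_{\mathbf x,w}\ \ & w\\
\text{subject to}\ \ &\sum_{k\in A(l)}(p_k-\theta)^+x_k\ge w-\theta\quad\text{for all } l\in L,\ \theta\ge0\\
&\sum_{k\in A}x_k=m,\qquad \mathbf x\ge\mathbf 0.
\end{aligned}$$

**Lemma 1.** *We have $v(m)\le\bar v(m)$, and* **LP**($m$) *can be solved in polynomial time.*

**Proof.** Let $x_k$ be the probability that an optimal strategy inspects arc $k$. Taking expectations in (1) gives the path constraints with $w=v(m)$. They remain valid when $\mathbf x$ is increased to have sum $m$.

By piecewise linearity, it suffices to impose the constraints for $\theta=0$ and for $\theta=p_k$, $k\in A$. For each such $\theta$ they bound the length of a shortest path from below. This can be expressed with node potentials in a program of polynomial size. ∎

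Given $0\le\theta<w$, assign the capacities

$$c_k=\begin{cases}\min\{1,\ (w-\theta)/(p_k-\theta)\}&\text{if }p_k>\theta\\ \infty&\text{otherwise,}\end{cases}$$

and let $f(\theta)$ be the minimum capacity of an $s$-$t$ cut.

**Lemma 2.** *If $0\le\theta<w\le\bar v(m)$, then $f(\theta)\le m$.*

**Proof.** Let $\mathbf x$ be optimal in **LP**($m$). Take any feasible flow, with $y_l$ units on path $l$. An arc with $p_k>\theta$ carries at most $(w-\theta)/(p_k-\theta)$ units. Hence

$$(w-\theta)\sum_l y_l\le\sum_l y_l\sum_{k\in A(l)}(p_k-\theta)^+x_k\le(w-\theta)m.$$

The max-flow min-cut theorem completes the proof. ∎

The *$\theta$-team* inspects each forward arc $k$ of a minimum cut with probability $c_k$. It needs only $\lceil f(\theta)\rceil\le m$ interdictors. To see this, lay intervals of lengths $c_k$ end to end from 0 and draw $\xi$ uniformly from $[0,1)$. Then inspect the arcs whose intervals contain one of $\xi,\xi+1,\ldots$ (Madow 1949). Every path contains a forward arc of the team's cut, and all such arcs have $p_k>\theta$.

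**Theorem 1.** *Let $w$ be a target of rank $K$. The $\theta$-teams for $\theta\in\Theta(w)$ together guarantee $w$. They use at most $Km^*(w)$ interdictors and are found with $K$ minimum cut computations.*

**Proof.** The count follows from Lemmas 1 and 2 with $m=m^*(w)$.

Fix a path $l$. Let $\theta$ be the largest $p_k$ among the arcs of $l$ that some team inspects with certainty, or 0 if there are none. The payoff is always at least $\theta$, so we may assume that $\theta<w$. Then $\theta\in\Theta(w)$.

Let $k$ be an arc of $l$ in the cut of the $\theta$-team. Since $p_k>\theta$, the choice of $\theta$ implies $c_k<1$. Thus $c_k=(w-\theta)/(p_k-\theta)$, and the expected payoff is at least $\theta+c_k(p_k-\theta)=w$. ∎

When a small shortfall is acceptable, most of the teams can be dropped. We keep a few whose thresholds approach $w$ geometrically, and use independent dispatch to cover the intervals between them.

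**Theorem 2.** *Fix $0<\epsilon<1$, and put $J=\lceil\sqrt{\ln(1/\epsilon)}\,\rceil$ and $\beta=\lceil J+2+\ln 4J\rceil$. For every network and every $1\le m\le|A|$, a strategy that uses at most $(J+\beta)m$ interdictors and guarantees $(1-\epsilon)\bar v(m)$ can be constructed in polynomial time.*

**Proof.** Let $(\mathbf x,w)$ solve **LP**($m$). Put $R=\lceil e^J\rceil$ and $\delta_j=wR^{-j}$ for $j=0,\ldots,J$. Then

$$\delta_J\le\epsilon w\qquad\text{and}\qquad JRe^{2-\beta}\le\tfrac12. \tag{2}$$

For $j=1,\ldots,J$, deploy the $(w-\delta_j)$-team and call it team $j$. Send each of $\beta m$ further interdictors to arc $k$ with probability $x_k/m$, independently of one another and of the teams.

Fix a path $l$. Let $M$ be the payoff, and let $M_0\le M$ be the payoff due to the independent interdictors alone. Define the surplus $U=\mathbb E(M-w)^+$ and the deficit

$$D=\mathbb E(w-M)^+=\int_0^w\Pr(M\le w-\delta)\,d\delta.$$

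Since $\mathbb EM=w+U-D$, it suffices to prove that $D\le U+\delta_J$.

Let $T(\theta)$ be the sum of $x_k$ over the arcs of $l$ with $p_k>\theta$, and let

$$B=\sum_{k\in A(l)}(p_k-w)^+x_k=\int_w^\infty T(\theta)\,d\theta.$$

The function $T$ is nonincreasing, and $\Pr(M_0\le\theta)\le e^{-\beta T(\theta)}$. Using $1-e^{-y}\ge ye^{-y}$, we obtain

$$U\ge\int_w^\infty\bigl(1-e^{-\beta T(\theta)}\bigr)\,d\theta\ge\beta Be^{-\beta T(w)}. \tag{3}$$

For $0<\delta\le w$, the constraint of **LP**($m$) at $\theta=w-\delta$ gives

$$\delta\,T(w-\delta)+B\ge\delta. \tag{4}$$

Next let $k$ be an arc of $l$ in the cut of team $j$. If $c_k<1$, then $c_k=\delta_j/(p_k-w+\delta_j)$, and so $U\ge c_k(p_k-w)=\delta_j(1-c_k)$. Whether or not $c_k<1$, it follows that

$$\Pr(\text{team } j\text{ inspects no arc of } l\text{ with }p_k>w-\delta_j)\le U/\delta_j. \tag{5}$$

We now split the integral for $D$. On the range $\delta\le\beta B/2$, the integrand is at most $e^{-\beta T(w)}$. By (3), this range contributes at most $U/2$. The range $\delta\le\delta_J$ contributes at most $\delta_J$.

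Any other $\delta$ exceeds $\beta B/2$ and lies in some interval $(\delta_j,\delta_{j-1}]$. For such a $\delta$, (4) gives $\Pr(M_0\le w-\delta)\le e^{2-\beta}$. By (5) and independence, the integrand is at most $e^{2-\beta}U/\delta_j$. The $j$th interval has length at most $R\delta_j$, so these values contribute at most $JRe^{2-\beta}U$. By (2), this is at most $U/2$. Thus $D\le U+\delta_J$. ∎

The factor $J+\beta$ is $(2+o(1))\sqrt{\ln(1/\epsilon)}$. By Lemma 1 and Theorem 2, comparing $\bar v(m)$ with the target solves **GAP**($J+\beta,\epsilon$).

## 3. THE LOWER BOUND

We now show that Theorem 1 is best possible and that Theorem 2 is best possible up to a constant factor. We first build a network with $K$ families of routes that are hard to block simultaneously. We then choose detection probabilities so that a path which mixes two families is useless to **P2**.

Fix an integer $K\ge2$ and numbers $1\le\alpha<\alpha'<K$. Define

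$$\gamma=1-\frac{\alpha'}K,\qquad\kappa=1-\frac1K,\qquad\sigma=\frac{\gamma}{K^6},\qquad\mu=\gamma\kappa\exp\Bigl(-\frac{\alpha'}{\gamma\kappa^2}\Bigr).$$

### 3.1. Label Cover

A label cover instance is a bipartite multigraph with edge set $E_0$, together with an alphabet $\Sigma$ and a map $\pi_g:\Sigma\to\Sigma$ for each edge $g=(g_0,g_1)$. Here $g_0$ is the left endpoint. A labeling $\lambda$ of the vertices *satisfies* $g$ if $\pi_g(\lambda(g_0))=\lambda(g_1)$. Call the instance *positive* if some labeling satisfies every edge. Call it *negative* if none satisfies more than a fraction $\sigma$ of the edges.

We use the following consequence of the PCP theorem (Arora and Safra 1998, Arora et al. 1998) and parallel repetition (Raz 1998). There is an absolute constant $c$ such that, for each fixed $0<\sigma\le1/2$, distinguishing positive from negative instances is NP-hard with $|\Sigma|\le\sigma^{-c}$.

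Let $n=\lceil\log_2K\rceil$, $E=E_0^n$ and $\Gamma=\Sigma^n$. Give each *level* $i\in\{1,\ldots,K\}$ its own binary word $(i_1,\ldots,i_n)$. For $e=(g^1,\ldots,g^n)\in E$ and $a\in\Gamma$, define tuples $u_i(e)$ and $\pi_{i,e}(a)$ as follows:

- If $i_r=0$, their $r$th entries are $g^r_0$ and $a_r$.
- If $i_r=1$, their $r$th entries are $g^r_1$ and $\pi_{g^r}(a_r)$.

Suppose that every pair $(i,u)$ with $u\in u_i(E)$ is given a list $\Lambda_i(u)$ of $\min\{K,|\Gamma|\}$ members of $\Gamma$. Call $e$ *exceptional* if some $a\in\Gamma$ has $\pi_{i,e}(a)\in\Lambda_i(u_i(e))$ for two different levels $i$.

**Lemma 3.** *For a negative instance and any such lists, at most a fraction $K^4\sigma$ of $E$ is exceptional.*

**Proof.** Order each list. Choose levels $i\ne j$, one list position for level $i$, and one for level $j$. There are at most $K^4$ choices. Take a coordinate $r$ in which the two words differ, say $i_r=0$ and $j_r=1$, and fix all entries of $e$ except $g^r$.

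The $r$th entry of the chosen member of $\Lambda_i(u_i(e))$ now depends only on $g_0^r$. The corresponding entry for level $j$ depends only on $g_1^r$. These entries therefore define a labeling. If the two members equal $\pi_{i,e}(a)$ and $\pi_{j,e}(a)$ for one $a$, this labeling satisfies $g^r$. That happens for at most a fraction $\sigma$ of the edges $g^r$. ∎

### 3.2. A Network With $K$ Families of Routes

We define an auxiliary network $H$ with two kinds of arcs, *elements* and *links*. There is one element for each pair $(e,a)\in E\times\Gamma$, and each element has its own two end nodes.

Identify $\Gamma$ with $\{1,\ldots,|\Gamma|\}$. For every level $i$ and every $u\in u_i(E)$, create nodes $(i,u,b)$ for $b=0,\ldots,|\Gamma|$. Identify $(i,u,0)$ with $s$ and $(i,u,|\Gamma|)$ with $t$.

For each $i$, $e\in E$ and $b\in\Gamma$, the *branch* $(i,e,b)$ leads from $(i,u_i(e),b-1)$ to $(i,u_i(e),b)$. It passes, in any fixed order, through all the elements $(e,a)$ with $\pi_{i,e}(a)=b$. The connections are made by new arcs, the *links of level $i$*. A branch with $r$ elements has $r+1$ links. Each element lies on exactly one branch of each level, and each level has $2|\Gamma||E|$ links.

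A *route of level $i$* is obtained by fixing $u$ and taking, for each $b$ in turn, some branch $(i,e,b)$ with $u_i(e)=u$. The tuple $e$ may change from one branch to the next. These routes are simple paths, and they are exactly the $s$-$t$ paths whose links all have level $i$.

To draw a *random route of level $i$*, let $u=u_i(e)$ for a uniform $e\in E$. Then choose the branch for each $b$ uniformly and independently. Each link of level $i$ is used with probability exactly $1/|E|$.

**Lemma 4.** *(a) For a positive instance, some set of $|E|$ elements meets every route.*

*(b) For a negative instance, give each element $\omega$ a weight $z_\omega\in[0,1]$, with $\sum_\omega z_\omega\le\alpha'|E|$. Let $\mu_i$ be the expected product of $1-z_\omega$ over the elements of a random route of level $i$. Then $\sum_i\mu_i\ge K\mu$.*

**Proof.** (a) Let $\lambda$ satisfy every edge, and apply it to tuples entry by entry. For each $e$, choose the element $(e,a)$ in which $a$ lists the labels of the left endpoints of $e$. Then $\pi_{i,e}(a)=\lambda(u_i(e))$ for all $i$. A route that fixes $u$ therefore meets a chosen element on its branch with $b=\lambda(u)$.

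(b) Put $\phi(i,e,b)=1-\prod(1-z_\omega)$, with the product taken over the elements of branch $(i,e,b)$. This is at most 1, and it is at most the total weight of the branch. Let $q_i(u,b)$ be the average of $\phi(i,e,b)$ over the $e$ with $u_i(e)=u$. Draw $i$ and $e$ uniformly and set $u=u_i(e)$. Since branches are chosen independently,

$$\frac1K\sum_i\mu_i=\mathbb E\prod_b\bigl(1-q_i(u,b)\bigr).$$

Let $\Lambda_i(u)$ consist of the $\min\{K,|\Gamma|\}$ indices $b$ with the largest values $q_i(u,b)$. Define the random variables

$$F=\sum_{b\in\Lambda_i(u)}q_i(u,b),\qquad S=\sum_{b\in\Gamma}q_i(u,b).$$

Suppose that $F<1$. The product over the listed indices is at least $1-F$. Each unlisted index has $q<1/K$, so that $1-q\ge e^{-q/(1-q)}\ge e^{-q/\kappa}$. In all cases, then,

$$\prod_b\bigl(1-q_i(u,b)\bigr)\ge(1-F)^+e^{-S/\kappa}. \tag{6}$$

The branches of one level partition the elements, so $\mathbb ES\le\alpha'$. Also,

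$$\mathbb EF=\frac1{K|E|}\sum_e\ \sum_i\sum_{b\in\Lambda_i(u_i(e))}\phi(i,e,b).$$

If $e$ is not exceptional, each element $(e,a)$ lies on at most one of the branches in the inner double sum. That sum is then at most $\sum_a z_{(e,a)}$. If $e$ is exceptional, it is at most $K^2$. Lemma 3 now gives

$$\mathbb EF\le\alpha'/K+K^5\sigma=1-\gamma\kappa.$$

Hence $h=\mathbb E(1-F)^+\ge\gamma\kappa$. Under the probability measure with density $(1-F)^+/h$, the mean of $S$ is at most $\alpha'/h$. By Jensen's inequality, the right side of (6) has expectation at least $h\exp(-\alpha'/(\kappa h))\ge\mu$. ∎

### 3.3. Separating the Levels

Let $W=\lceil4\alpha K|\Gamma|/(\alpha'-\alpha)\rceil$, and choose any fixed integer

$$R\ge2\alpha(W+4K|\Gamma|)/\mu. \tag{7}$$

In particular, $R\ge2/\mu\ge2$. Set

$$w=\tfrac12,\qquad\delta_i=\tfrac12R^{1-i},\qquad m=(W+4K|\Gamma|)|E|,\qquad\epsilon_0=R^{-K-1}.$$

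The network $G$ is obtained from $H$ by two substitutions:

- Each element becomes $W$ parallel *main arcs* of probability $w$.
- Each link of level $i$ becomes one *floor arc* of probability $w-\delta_i$, followed by $R^i$ parallel *toll arcs* of probability 1. At level 1, where $w-\delta_1=0$, the floor arc is omitted.

The network has polynomial size. It has $K+1$ distinct detection probabilities, all in $[1/4,1]$, and $w$ has rank $K$.

One interdictor among the toll arcs of a level-$i$ link is worth about $\delta_{i+1}$. This makes up the deficit left by any higher floor, but it is negligible against the deficit $\delta_i$ of the link's own level.

**Lemma 5.** *For a positive instance, $v(m)\ge w$. For a negative instance, $v(\alpha m)\le(1-2\epsilon_0)w$.*

**Proof.** In the positive case, let **P1** inspect all main arcs of the elements in Lemma 4(a), every floor arc, and one uniformly chosen toll arc in each link. This takes at most $W|E|+4K|\Gamma||E|=m$ interdictors.

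A path whose links all have one level follows a route, so it meets an inspected main arc. Any other path uses links of levels $i<j$. Its floor arc of level $j$ ensures a payoff of at least $w-\delta_{i+1}$. Its toll arc of level $i$ raises the payoff to 1 with probability $R^{-i}$. The expected payoff is therefore at least $w-\delta_{i+1}+\frac12R^{-i}=w$.

In the negative case, let $\rho=1/(1+R+\cdots+R^{K-1})\ge R^{-K}$. Define a strategy $\hat{\mathbf y}$ for **P2** as follows. He selects level $i$ with probability $\rho R^{i-1}$ and draws a random route of that level. Within each element and link, he chooses among the parallel arcs uniformly and independently.

Fix $Z$ with $|Z|\le\alpha m$. Let $z_\omega$ be the fraction of the main arcs of $\omega$ that lie in $Z$. Then $\sum z_\omega\le\alpha m/W\le\alpha'|E|$, so Lemma 4(b) applies. Given level $i$, the probability of meeting no inspected main arc is $\mu_i$. On a path of that level, the payoff is at most

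$$w-\delta_i\,\mathbf 1[\text{no inspected main arc is met}]+\mathbf 1[\text{an inspected toll arc is met}].$$

Let $Z_i$ be the set of inspected toll arcs of level $i$. Given level $i$, each of them is used with probability $1/(|E|R^i)$. The expected payoff against $\hat{\mathbf y}$ is thus at most

$$\sum_i\rho R^{i-1}\Bigl(w-\delta_i\mu_i+\frac{|Z_i|}{|E|R^i}\Bigr)\le w-\frac{\rho K\mu}2+\frac{\rho\alpha m}{|E|R}\le w-\frac{\rho\mu}2,$$

where the last step uses (7) and $K\ge2$. Finally, $w-\rho\mu/2=(1-\rho\mu)w$, and $\rho\mu\ge2R^{-K-1}$. ∎

**Theorem 3.** *(a) For every integer $K\ge2$ and every $1\le\alpha<K$, there is an $\epsilon>0$ for which* **GAP**($\alpha,\epsilon$) *is NP-hard, even when the target is $1/2$ and has rank $K$. Hence, unless P = NP, the factor $K$ in Theorem 1 cannot be replaced by a smaller constant.*

*(b) For every $0<\eta<1/2$ and every sufficiently small fixed $\epsilon>0$,* **GAP**($\alpha,\epsilon$) *is NP-hard whenever*

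$$1\le\alpha\le\bigl(\tfrac12-\eta\bigr)\sqrt{\ln(1/\epsilon)}.$$

**Proof.** Part (a) is Lemma 5 with $\alpha'=(\alpha+K)/2$ and $\epsilon=\epsilon_0$.

For part (b), note that hardness persists when $\alpha$ or $\epsilon$ is decreased. We may therefore take $\alpha=\lceil(\frac12-\eta)\sqrt{\ln(1/\epsilon)}\,\rceil$. Put $\alpha'=\alpha+1$ and $K=2\alpha'$. Then $\gamma=1/2$, and

$$\ln(1/\mu)=K+O(1),\qquad\ln|\Gamma|\le cn\ln(2K^6)=O(\ln^2K).$$

The least $R$ allowed by (7) has $\ln R=K+O(\ln^2K)$. Consequently,

$$\ln(1/\epsilon_0)=(K+1)\ln R=4\alpha^2+O(\alpha\ln^2\alpha).$$

For small $\epsilon$ this is at most $\ln(1/\epsilon)$. Thus $\epsilon\le\epsilon_0$, and Lemma 5 applies. ∎

The calculation explains the square root. Defeating a force enlarged by a factor $\alpha$ takes on the order of $\alpha$ levels. That force can reduce the chance of passing the main arcs to about $e^{-\alpha}$ by independent dispatch, so consecutive deficits must differ by a factor $e^{\Theta(\alpha)}$. The smallest deficit is then $e^{-\Theta(\alpha^2)}$.

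## 4. EXTENSIONS

### 4.1. Just Beyond One Interdictor per Arc

If $m/(f^*p_k)\le1$ for every arc, one minimum cut solves the game exactly. The constant 1 cannot be increased, even if we ask only for an approximation scheme.

**Theorem 4.** *For every $\eta>0$, there is an $\epsilon>0$ for which* **GAP**($1,\epsilon$) *is NP-hard on instances that have three distinct detection probabilities and satisfy $m/(f^*p_k)\le1+\eta$ for every arc $k$.*

**Proof.** Use the network of Section 3.3 with $K=2$, $\alpha=3/2$ and $\alpha'=7/4$. Take $R$ so large that also $(R+1)/(R-1)\le1+\eta$. Add $Rm$ parallel arcs of probability $1/2$ from $s$ to $t$, and give **P1** a total of $m'=(R+1)m$ interdictors. Now $f^*\ge2Rm$ and every $p_k\ge\frac12(1-1/R)$. Hence $m'/(f^*p_k)\le(R+1)/(R-1)$.

For a positive instance, **P1** guarantees $w=1/2$ by inspecting all the new arcs and playing as before on the old ones.

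For a negative instance, put $\tau=1/(4R)$. Let **P2** use $\hat{\mathbf y}$ with probability $\tau$, and a uniform new arc otherwise. If at most $3m/2$ old arcs are inspected, the proof of Lemma 5 bounds the payoff by $w-\tau\epsilon_0$. Otherwise, more than $m/2$ new arcs are uninspected, and the payoff is at most

$$\tau+(1-\tau)(w-\tau)\le w-\tau/4\le w-\tau\epsilon_0.$$

The theorem follows with $\epsilon=\tau\epsilon_0$. ∎

### 4.2. Targets of Unrestricted Rank

In the directed multicut problem, we are given a directed graph with node pairs $(s_i,t_i)$, $i=1,\ldots,K$. We seek the least number $\nu$ of arcs that meet all $s_i$-$t_i$ paths for all $i$. Chuzhoy and Khanna (2009) prove that, for every fixed $\eta>0$, this number cannot be approximated in polynomial time within $2^{\Omega(\log^{1-\eta}n)}$ on $n$-node graphs unless NP ⊆ ZPP. Floors and tolls transfer their bound to our game.

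**Theorem 5.** *Let the detection probabilities be arbitrary rationals written in binary. Unless NP ⊆ ZPP, no polynomial-time algorithm approximates $m^*(1/2)$ within $2^{\log^{1-\eta}|A|}$ for any fixed $\eta>0$.*

**Proof.** Take a multicut instance with arc set $\Omega$, in which each $t_i\ne s_i$ is reachable from $s_i$. Treat its arcs as elements. Add new nodes $s$ and $t$, with links of level $i$ from $s$ to $s_i$ and from $t_i$ to $t$.

Make the substitutions of Section 3.3 with $W=4K$ and one change: a link of level $i$ now has $Y=W|\Omega|$ toll arcs, each of probability $w+Y\delta_{i+1}$. The number of arcs no longer depends on $R$, and we set $R=KY2^{|A|+1}$. All probabilities lie in $(0,1]$ and have polynomially many bits. It suffices to prove that

$$W\nu\le m^*(1/2)\le W(\nu+1).$$

For the upper bound, inspect the main arcs of a minimum multicut, all floor arcs, and one uniform toll arc in each link. A path whose two links have the same level meets an inspected main arc. If the levels are $i<j$, in either order, the expected payoff is at least $w-\delta_{i+1}+Y\delta_{i+1}/Y=w$.

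For the lower bound, let **P2** choose level $i$ with probability proportional to $1/\delta_i$. He then chooses uniformly among the at most $2^{|A|}$ simple paths with both links of that level. Suppose that $|Z|<W\nu$. Every link has an uninspected toll arc, and the fully inspected elements do not form a multicut. Hence, for some $i$, a path of level $i$ has payoff at most $w-\delta_i$. Every path of any level $j$ has payoff at most $w+Y\delta_{j+1}$. The expected payoff minus $w$ is therefore at most a positive multiple of $KY/R-2^{-|A|}<0$. ∎

### 4.3. Finding Strategies

Theorem 3 concerns values. One might hope to construct a good strategy without learning its value, but this is impossible too, unless NP = RP.

Suppose that a polynomial-time method, whenever $v(m)\ge w$, constructs a strategy with at most $\alpha m$ interdictors that guarantees $(1-\epsilon_0)w$. Run it on the network of Section 3.3 and sample a set $Z$. The paths used by $\hat{\mathbf y}$ have bounded length, so the payoff of $Z$ against $\hat{\mathbf y}$ can be computed in polynomial time. Accept if $|Z|\le\alpha m$ and this payoff exceeds $(1-2\epsilon_0)w$.

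A negative instance is never accepted. For a positive instance, the payoff is at most 1 and has mean at least $(1-\epsilon_0)w$. The instance is thus accepted with probability at least $\epsilon_0w$, a positive constant. This gives NP = RP.

## 5. CONCLUSIONS AND RECOMMENDATIONS

For an evader of random size, Washburn and Wood's minimum cut has a natural generalization. A planner should compute one cut as they do, and one more for each distinct detection probability below the target. Unless P = NP, no polynomial-time method has a better worst-case factor on the force at any fixed rank. If a relative shortfall $\epsilon$ is acceptable, about $\sqrt{\ln(1/\epsilon)}$ cuts suffice, together with a comparable force dispatched independently. The order of that factor is also best possible.

Several questions remain. The constant multiplying $\sqrt{\ln(1/\epsilon)}$ lies between $1/2$ and 2, and we have not determined it. Theorem 4 excludes an approximation scheme when no extra interdictors are allowed, but it does not identify the best ratio. Our hard networks are directed and contain cycles, so acyclic, planar or undirected networks may be easier. Finally, the floor arcs work because repeated weak inspections do not accumulate. Our lower bounds therefore do not cover independent detections.

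## REFERENCES

ARORA, S., C. LUND, R. MOTWANI, M. SUDAN AND M. SZEGEDY. 1998. Proof Verification and the Hardness of Approximation Problems. *J. ACM* **45,** 501–555.

ARORA, S., AND S. SAFRA. 1998. Probabilistic Checking of Proofs: A New Characterization of NP. *J. ACM* **45,** 70–122.

ČERNÝ, J., C. K. LING, C. KROER AND G. IYENGAR. 2024. Layered Graph Security Games. *Proc. IJCAI.* arXiv:2405.03070.

CHUZHOY, J., AND S. KHANNA. 2009. Polynomial Flow-Cut Gaps and Hardness of Directed Cut Problems. *J. ACM* **56,** Article 6.

DAHAN, M., S. AMIN AND P. JAILLET. 2022. Probability Distributions on Partially Ordered Sets and Network Interdiction Games. *Math. Opns. Res.* **47,** 458–484.

FEIGE, U. 1998. A Threshold of ln *n* for Approximating Set Cover. *J. ACM* **45,** 634–652.

JAIN, M., D. KORZHYK, O. VANĚK, V. CONITZER, M. PĚCHOUČEK AND M. TAMBE. 2011. A Double Oracle Algorithm for Zero-Sum Security Games on Graphs. *Proc. AAMAS.*

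LAI, T. L., AND H. ROBBINS. 1976. Maximally Dependent Random Variables. *Proc. Nat. Acad. Sci. USA* **73,** 286–288.

LEE, E. 2017. Improved Hardness for Cut, Interdiction, and Firefighter Problems. *Proc. ICALP.* arXiv:1607.05133.

LIN, X., Z. ZHANG, Z. ZHANG, K. S. CHAN AND G. XUE. 2026. Resource-Aware Intrusion Detection in Infrastructure Networks: A Game-Theoretic Approach. arXiv:2608.06655.

MADOW, W. G. 1949. On the Theory of Systematic Sampling, II. *Ann. Math. Statist.* **20,** 333–354.

MATUSCHKE, J. 2023. Decomposing Probability Marginals Beyond Affine Requirements. arXiv:2311.03346.

RAZ, R. 1998. A Parallel Repetition Theorem. *SIAM J. Comput.* **27,** 763–803.

TSAI, J., Z. YIN, J. KWAK, D. KEMPE, C. KIEKINTVELD AND M. TAMBE. 2010. Urban Security: Game-Theoretic Resource Allocation in Networked Domains. *Proc. AAAI.*

WASHBURN, A., AND K. WOOD. 1995. Two-Person Zero-Sum Games for Network Interdiction. *Opns. Res.* **43,** 243–251.

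WOLLMER, R. D. 1964. Removing Arcs From a Network. *Opns. Res.* **12,** 934–940.
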